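# Sharp Exactness Thresholds for the Sherali–Adams Relaxations of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sherali–Adams hierarchy, also known as the reformulation–linearization technique, supplies the standard linear programming bounds for the Quadratic Assignment Problem (QAP). We determine how much noise each of its levels tolerates when matching two correlated Gaussian Wigner matrices. For every fixed $k\ge1$, level $k$ has its exactness threshold at noise $\sigma=n^{-1/(2k)+o(1)}$. Below the threshold the planted permutation is the unique optimal solution, even for adversarial noise. Above it the value of the relaxation is a vanishing fraction of the true optimum. We also show that the linear exactness conditions proposed by Chen and Soh have threshold $n^{-1/2+o(1)}$. The main difficulty is to construct fractional solutions that are cheap and satisfy the constraints exactly. We do so by repeated local corrections, which we control with a moment bound.

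*Keywords*: Graph matching, Sherali–Adams hierarchy, correlated Wigner model, phase transition

## 1 Introduction

Suppose we are given two weighted networks on $n$ vertices, where the second is a noisy copy of the first with its labels shuffled. Graph matching is the task of undoing the shuffle. Let $A$ and $B$ be the weight matrices, which we take to be symmetric with zero diagonal. The natural estimator solves

$$\mathrm{OPT}:=\min_{\pi} D(\pi),\qquad D(\pi):=\sum_{i<j}\big(A_{ij}-B_{\pi(i)\pi(j)}\big)^2, \tag{1}$$

over permutations $\pi$ of $[n]$. Expanding the square shows that (1) is the QAP with data $(A,-B)$.

The standard benchmark for this problem is the *correlated Wigner model*. A *Wigner matrix* is a symmetric matrix with zero diagonal and independent $\mathcal N(0,1)$ entries above the diagonal. Given independent Wigner matrices $A,Z$, a permutation $\pi^\star$ and a noise level $\sigma\in[0,1]$, one sets

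$$B_{\pi^\star(i)\pi^\star(j)}=\sqrt{1-\sigma^2}\,A_{ij}+\sigma Z_{ij}. \tag{2}$$

Throughout, $N=\binom n2$, $\Phi$ is the Gaussian distribution function, and "w.h.p." means with probability tending to one as $n\to\infty$.

### 1.1 Linear Relaxations

A *partial matching* is a set of arcs $(i,l)\in[n]\times[n]$, no two of which share a row $i$ or a column $l$. Level $k$ of the Sherali–Adams hierarchy [17] has a variable $y(V)$ for each partial matching with $|V|\le k+1$. This variable stands for the probability that a random permutation contains $V$. The relaxation is

$$
\begin{aligned}
\mathrm{val}_k:=\min_y\quad&\sum_{i<j}\sum_{l\ne m}(A_{ij}-B_{lm})^2\,y(\{(i,l),(j,m)\})\\
\text{s.t.}\quad& y\ge0,\qquad y(\emptyset)=1,\\
&\sum_{l}y(V\cup\{(i,l)\})=y(V)\ \text{ for all } V,i,\\
&\sum_{i}y(V\cup\{(i,l)\})=y(V)\ \text{ for all } V,l.
\end{aligned}\tag{3}
$$

In the last two lines $|V|\le k$, and $i$ and $l$ range over the rows and columns that $V$ does not use. Every permutation gives a feasible point, so $\mathrm{val}_k\le\mathrm{OPT}$. We say that level $k$ is *exact* if equality holds.

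Level 1 is the Adams–Johnson relaxation [2]. Levels 2 and 3 are the RLT2 and RLT3 bounds used in exact QAP solvers [1, 12]. Adding a positive semidefinite constraint to level 1 gives the semidefinite relaxation of Zhao, Karisch, Rendl and Wolkowicz [21].

## 2 Our Contributions and Related Work

### 2.1 Our Contributions

Chen and Soh [7] gave a system of linear inequalities whose solvability implies that this semidefinite relaxation is exact. They found that it certifies most of the exact instances in small experiments, and they proposed it as a starting point for exactness proofs in graph matching. This raises the question of how far linear certificates can go.

We answer the question in the model (2). Theorem 3.1 locates the threshold of every level of (3). For the three levels used in practice, the thresholds are $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/6}$, up to factors $n^{o(1)}$. Theorem 4.1 shows that the conditions of Chen and Soh have the same threshold as level 1.

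### 2.2 Related Work

**Algorithms for the Wigner model.** The estimator (1) recovers $\pi^\star$ down to correlations of order $\sqrt{(\log n)/n}$ [11, 20]. In polynomial time, degree profiles [9] and a rounded spectral method [10] tolerate noise of order $1/\log n$, and an iterative algorithm tolerates constant noise [8]. These results concern recovery. Exactness of a relaxation also certifies that the recovered permutation is optimal.

**Convex relaxations.** Ling [13] gave a spectral condition for exactness of the semidefinite relaxation. In the form quoted in [7], it forces $\sigma=O(n^{-3})$ in the model (2). The closest threshold result concerns minimizing $\|AX-XB\|_F$ over doubly stochastic $X$. Varma, Waldspurger and Massoulié [18], and Massoulié, Varma, Vassaux and Waldspurger [15], showed that the minimizer stops being close to the planted permutation at $\sigma=n^{-1/2+o(1)}$.

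**Hierarchies for graph isomorphism.** Without noise, the Sherali–Adams levels interleave with the Weisfeiler–Leman tests [3]. Worst-case gaps for the robust isomorphism problem are given in [16].

**Our work in relation to prior work.** We are not aware of a published threshold for any level of (3) in the Wigner model. Our proofs borrow several known ideas:

- Section 4 turns degree profiles [9] into a dual certificate.
- Section 5 uses small subgraphs as vertex signatures, as in [4], and glues local distributions along a tree decomposition, as in [19].
- Section 6 repairs an approximate solution by local moves, in the spirit of work on fractional clique decompositions [6, 14]. Expansions over diagrams, with a damping factor for each vertex, are familiar from pseudo-calibration [5].

The new ingredients are the use of the Gaussian tail, which produces the exponent $1/(2k)$, and a correction scheme that works up to that same exponent.

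## 3 Main Results

**Theorem 3.1.** *Fix an integer $k\ge1$ and $\varepsilon>0$, and let $(A,B)$ follow the model (2).*

1. *If $\sigma\le n^{-1/(2k)-\varepsilon}$, then w.h.p. level $k$ is exact, and its unique optimal solution is the one given by $\pi^\star$.*
2. *If $\sigma\ge n^{-1/(2k)+\varepsilon}$, then w.h.p. $\mathrm{OPT}>0$ and $\mathrm{val}_k\le 2n^{-\varepsilon}\,\mathrm{OPT}$. In particular, level $k$ is not exact.*

Each half follows from a stronger statement. In the first, the noise may be chosen after seeing $A$.

**Theorem 3.2.** *Fix $k\ge1$ and $\varepsilon>0$. W.h.p. a Wigner matrix $A$ has the following property. For every symmetric $\Delta$ with zero diagonal and $\max|\Delta_{ij}|\le n^{-1/(2k)-\varepsilon}$, the identity permutation gives the unique optimal solution of (3) with $B=A+\Delta$.*

In the second, the two matrices may have any joint law. For instance, they may be independent.

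**Theorem 3.3.** *Fix $k\ge1$ and $\varepsilon>0$. If $A$ and $B$ are Wigner matrices on a common probability space, then w.h.p. $\mathrm{val}_k\le n^{-1/k+\varepsilon}N$.*

We prove these theorems in Sections 5 and 6.

*Proof of Theorem 3.1.* Relabel so that $\pi^\star$ is the identity. W.h.p. $\max|A_{ij}-B_{ij}|=O(\sigma\sqrt{\log n})$, so the first part follows from Theorem 3.2 applied with $\varepsilon/2$.

For the second part, condition on $A$ and fix $\pi$. Then $D(\pi)/\sigma^2$ is a noncentral chi-square variable with $N$ degrees of freedom. It stochastically dominates the central one, so it is below $N/2$ with probability $e^{-\Omega(N)}$. A union bound over the $n!$ permutations gives $\mathrm{OPT}\ge\sigma^2N/2$ w.h.p. Now apply Theorem 3.3. ∎

We make two remarks. First, the exponent is not the obvious one. Level $k$ can condition on the images of $k$ vertices, and $k$ typical vertices identify a further vertex only if $\sigma^k\ll1/n$. This suggests a threshold of $n^{-1/k}$. The true threshold is the square root of this, because the relaxation can select the largest $n^{-1/k}$ fraction of the entries. These entries are rigid, and mismatching them costs about $n^{-1/k}N$, to be compared with the planted cost of about $\sigma^2N$.

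Second, the level $k$ is fixed as $n\to\infty$, and the negative results concern linear certificates only. They place no limit on semidefinite relaxations.

## 4 The Threshold for the Conditions of Chen and Soh

For the data $(A,-B)$ and the identity permutation, Theorem 3.1 of [7] asks for vectors $u^{(ij)},v^{(lm)}\in\mathbb R^n$ such that

$$\Psi_{ij,lm}:=u^{(ij)}_l+u^{(ij)}_m+v^{(lm)}_i+v^{(lm)}_j$$

has three properties:

- (C1) $\Psi_{ij,lm}\le-A_{ij}B_{lm}$ when $i\neq j$ and $l\ne m$, and also when $i=j$ and $l=m$.
- (C2) Equality holds when $(l,m)=(i,j)$.
- (C3) $\sum_{i,j}\Psi_{ij,\pi(i)\pi(j)}\ge-\sum_{i,j}A_{ij}B_{ij}$ for every permutation $\pi$.

Other permutations are treated by relabelling.

**Theorem 4.1.** *In the model (2), if $\sigma\le n^{-1/2}(\log n)^{-9}$, then w.h.p. these conditions can be satisfied at $\pi^\star$. If $\sigma\ge n^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, then w.h.p. they cannot be satisfied at any permutation.*

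*Proof.* [Failure]: Suppose the conditions hold, and let $y$ be feasible at level 1. Multiply (C1) by $y(\{(i,l),(j,m)\})$ and sum. By the constraints of (3), the left side becomes a linear function of the doubly stochastic matrix $X_{il}=y(\{(i,l)\})$. At permutation matrices this function is the left side of (C3). By Birkhoff's theorem it is at least $-\sum A_{ij}B_{ij}$. The terms $A_{ij}^2$ and $B_{lm}^2$ contribute a constant to the objective of (3), so level 1 is exact. The claim now follows from Theorem 3.1.

[Reformulation]: Take $\pi^\star$ to be the identity and put $\Delta=B-A$. W.h.p. $\tau:=\max|\Delta_{ij}|\le n^{-1/2}(\log n)^{-8}$. Call a function of two unordered pairs $e,f$ *separable* if it has the form $\sum_{l\in f}u^e_l+\sum_{i\in e}v^f_i$. The functions $A_e^2$ and $B_f^2$ are separable, and we may take $u^{(ii)}=v^{(ii)}=0$. So it suffices to find a separable $\Theta$ such that

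$$\Theta(e,f)\le(A_e-B_f)^2,\qquad \Theta(e,e)=\Delta_e^2,\qquad \sum_e\Theta(e,\pi e)\ge\sum_e\Delta_e^2\ \text{ for all }\pi. \tag{4}$$

[Profiles]: Let $r=\lceil\log^2n\rceil$, and for $s\in[r]$ let $I_s=\{a: s/n<1-\Phi(a)\le(s+1)/n\}$. Split $I_s$ into three intervals of equal Gaussian mass. Let $g_s$ be the continuous trapezoid that vanishes outside $I_s$ and equals one on the middle interval. The Gaussian density on the $I_s$ is $O(r\sqrt{\log n}/n)$, so $g=(g_s)_{s\le r}$ is $(\log n)^3$-Lipschitz.

Let $G$ be the graph of pairs with $A_e\in\bigcup_sI_s$. Put $d_i=\sum_{j\neq i}g(A_{ij})$ and $d(e)=\sum_{i\in e}d_i$. W.h.p. all degrees of $G$ are at most $3r$, and hence $\|d_i\|\le3r$.

W.h.p. we also have $\|d_i-d_l\|\ge1$ for all $i\ne l$. To see this, reveal the entries of rows $i$ and $l$ that lie in $I_1,I_2,\dots$ in turn. Consider the event that row $i$ meets the middle of $I_s$ while row $l$ misses $I_s$. As long as the degree bound has not failed, this event has conditional probability bounded below by a constant. The probability that it occurs for no $s$ is therefore $e^{-\Omega(r)}$.

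[Certificate]: Put $\lambda=(\log n)^{-15}$ and $\mu=(\log n)^{-18}$, and define

$$\Theta(e,f)=\Delta_e^2+\lambda\big\langle g(A_e)-g(A_f),\,d(e)-d(f)\big\rangle-\big(\tau^2+\mu\mathbf 1_{e\in G}+\mu\mathbf 1_{f\in G}\big)|e\setminus f|.$$

Since $|e\setminus f|=2-|e\cap f|$, this function is separable. Clearly $\Theta(e,e)=\Delta_e^2$.

Let $e\ne f$. If neither pair is in $G$, then $\Theta(e,f)\le0$. Otherwise the middle term is at most

$$\sqrt\mu\,|A_e-A_f|\le\sqrt\mu\,(|A_e-B_f|+\tau)\le(A_e-B_f)^2+\mu .$$

This gives the first inequality in (4). For the last one, summing vertex by vertex gives

$$\sum_e\big\langle g(A_e)-g(A_{\pi e}),\,d(e)-d(\pi e)\big\rangle=\sum_i\|d_i-d_{\pi(i)}\|^2 .$$

Moreover, $|e\setminus\pi e|$ is at most the number of endpoints of $e$ that $\pi$ moves. So each moved vertex adds at least $\lambda-n\tau^2-6r\mu>0$ to $\sum_e\Theta(e,\pi e)-\sum_e\Delta_e^2$. ∎

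## 5 Proof of Exactness

Fix $0<\alpha<\min\{\varepsilon/2,\,1/(4k)\}$, and set

$$p=n^{-1/k+\alpha},\qquad\gamma=n^{-2\alpha},\qquad\rho=n^{-1/k-\alpha/2}.$$

For $y$ feasible in (3), define

$$q_i=1-y(\{(i,i)\}),\qquad b_{ij}=\sum_{l\ne m}y(\{(i,l),(j,m)\})\,\mathbf 1\{|A_{ij}-A_{lm}|>\gamma\}.$$

Thus $q_i$ is the weight with which $i$ is moved, and $b_{ij}$ is the weight with which the pair $\{i,j\}$ is mismatched.

**Proposition 5.1.** *There is $c=c(k,\alpha)>0$ such that w.h.p. every feasible $y$ satisfies $\sum_{i<j}b_{ij}\ge c\,np\sum_iq_i$.*

*Proof.* Fix an integer $\ell\ge(4k^2+4)/\alpha$. Let $F$ be the graph on $\{-\ell,\dots,\ell\}$ in which distinct vertices at distance at most $k$ are adjacent. Number its edges, and give the $s$-th edge $e$ the interval

$$I_e=\{a:(2s-1)p<1-\Phi(a)<2sp\}.$$

Within distance $\gamma$ of these intervals and the gaps between them, the Gaussian density is $O(p\sqrt{\log n})$. For large $n$ this has two consequences. The intervals are more than $2\gamma$ apart. Also, a Gaussian variable falls within $\gamma$ of a given point of $I_e$ with probability at most $\rho$.

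A *copy* is an injection $\phi:V(F)\to[n]$ with $A_{\phi(e)}\in I_e$ for every edge $e$. Its *root* is $\phi(0)$. A *companion* of $\phi$ is a map $\psi:V(F)\to[n]$ that is injective on each edge and satisfies

$$\psi(0)\ne\phi(0),\qquad |A_{\psi(e)}-A_{\phi(e)}|\le\gamma\ \text{ for every edge } e.$$

A copy is *rigid* if it has no companion.

[Counting copies]: Fix $d\le k$ distinct vertices and one of the intervals for each. The number of other vertices joined to them by entries in these intervals is binomial, with mean $(1+o(1))np^d$, and $np^d\ge n^{k\alpha}$. By Chernoff's bound, w.h.p. all such counts are $(1+o(1))np^d$.

Starting from any vertex or edge of $F$, we can add the other vertices one at a time so that each has at most $k$ earlier neighbours. Put $T=n^{2\ell}p^{|E(F)|}$. It follows that every $i$ is the root of $(1+o(1))T$ copies. It also follows that a given edge of $F$ is mapped onto a given pair by at most $3T/(np)$ copies.

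[Most copies are rigid]: Fix an injection $\phi$, and condition on values $A_{\phi(e)}\in I_e$. Given a companion $\psi$, let $Y$ be the component of $0$ in the subgraph of $F$ induced by $\{u:\psi(u)\neq\phi(u)\}$. Let $e(Y)$ be the number of edges that meet $Y$. The images of these edges are determined by $\psi|_Y$.

Because the intervals are separated, the pairs $\psi(e)$ are distinct, and $\psi(e)\ne\phi(e')$ for $e'\ne e$. If $e$ meets $Y$ and $\psi(e)=\phi(e)$, then $\psi$ swaps the images of the endpoints of $e$. Such edges are disjoint and lie inside $Y$.

Suppose there are $s$ swapped edges. Then there are $O(n^{|Y|-2s})$ choices of $\psi|_Y$, and the other $e(Y)-s$ edges are sent to distinct unconditioned entries of $A$. Since $\rho\ge n^{-2}$, a companion exists with probability

$$O\Big(\max_Y n^{|Y|}\rho^{e(Y)}\Big).$$

There are two cases.

- Suppose $Y\subset[-\ell+k,\ell-k]$. Count the $k$ rightward edges at each vertex of $Y$, and the $k$ leftward edges at its leftmost vertex. This gives $e(Y)\ge k|Y|+k$. As $n\rho^k=n^{-k\alpha/2}$, we get $n^{|Y|}\rho^{e(Y)}\le n^{-1-\alpha}$.
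- Otherwise $|Y|\ge\ell/k$, because $Y$ is connected. Counting rightward edges gives $e(Y)\ge k|Y|-k^2$. Hence $n^{|Y|}\rho^{e(Y)}\le n^{-\alpha\ell/2+2k^2}\le n^{-2}$.

So the expected number of non-rigid copies with root $i$ is $O(Tn^{-1-\alpha})$. By Markov's inequality and a union bound, w.h.p. every $i$ is the root of at least $T/2$ rigid copies.

[Using the relaxation]: A feasible $y$ assigns to each set of at most $k+1$ rows a probability distribution on its injections into $[n]$. These distributions are consistent under restriction.

Given a copy $\phi$, sample the images of $\phi(-\ell),\dots,\phi(-\ell+k)$ from their distribution. Then sample each further image conditionally on the previous $k$. This produces a random map $\psi:V(F)\to[n]$ that has the law prescribed by $y$ on any $k+1$ consecutive vertices.

If $\phi$ is rigid, then $\psi(0)\ne\phi(0)$ forces some edge to be mismatched by more than $\gamma$. Thus $q_{\phi(0)}\le\sum_{e\in E(F)}b_{\phi(e)}$. Summing over all rigid copies gives

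$$\frac T2\sum_iq_i\le|E(F)|\,\frac{3T}{np}\sum_{i<j}b_{ij}. \qquad ∎$$

*Proof of Theorem 3.2.* Let $\tau=\max|\Delta_{ij}|$, which is at most $\gamma/2$ for large $n$. If $|A_{ij}-A_{lm}|>\gamma$, then $|A_{ij}-B_{lm}|>\gamma/2$. Also $y(\{(i,i),(j,j)\})\ge1-q_i-q_j$. The objective at $y$ is therefore at least

$$\sum_{i<j}\Big[(1-q_i-q_j)\Delta_{ij}^2+\frac{\gamma^2}4b_{ij}\Big]\ \ge\ D(\mathrm{id})+n\Big(\frac{c\gamma^2p}4-\tau^2\Big)\sum_iq_i .$$

Here $\gamma^2p=n^{-1/k-3\alpha}$ and $\tau^2\le n^{-1/k-2\varepsilon}$, so the coefficient of $\sum_i q_i$ is positive. Hence an optimal $y$ has $q_i=0$ for all $i$. Every local distribution is then concentrated on the identity. ∎

## 6 Proof of Inexactness

The plan is to round the entries of both matrices to $M$ colours, and to match tuples of rows with tuples of columns that display the same colours. Colour counts fluctuate, so this does not yet satisfy the constraints of (3). We cancel the fluctuations by introducing small correlations into the rounding. This is done for each matrix separately, which is why the joint law of $A$ and $B$ does not matter.

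We may assume $\varepsilon<1/k$. Let $M$ be the largest even integer not exceeding $n^{1/(2k)-\varepsilon/3}$, and set

$$\delta=M^{-2},\qquad\theta=1-\delta,\qquad\eta=M^{2k}/n\le n^{-2k\varepsilon/3}.$$

Put $\xi_{ij}=\Phi(A_{ij})$. For $i<j$ these variables are independent and uniform on $[0,1]$. Implied constants never depend on $n$.

### 6.1 Colours

Set $t_a=2(a/M)^2$ and $t_{M-a}=1-t_a$ for $0\le a\le M/2$. Colour $a\in[M]$ has the cell $(t_{a-1},t_a]$. Let $\nu\in\mathbb R^M$ be the vector of cell lengths.

For $1\le a<M$, let $\Omega_a$ be the interval centred at $t_a$ of length $w_a=\min\{a,M-a\}/M^2$. These intervals are disjoint, and $w_a\le\min\{\nu_a,\nu_{a+1}\}$.

We round $u\in[0,1]$ to a random colour with law $\kappa(u)\in\mathbb R^M$. If $u\in\Omega_a$, then $\kappa(u)=\frac12(\mathbf e_a+\mathbf e_{a+1})$. Otherwise $\kappa(u)$ is the point mass on the cell containing $u$. Note that $\int_0^1\kappa=\nu$.

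We use the basis $d_0=\nu$ and $d_a=w_a(\mathbf e_a-\mathbf e_{a+1})$, $1\le a<M$, of $\mathbb R^M$. Define

$$\alpha_a(u)=\frac{\kappa(u)_1+\dots+\kappa(u)_a-t_a}{w_a},\qquad\beta_a(u)=\frac{\mathbf 1_{\Omega_a}(u)}{w_a}-1 .$$

Then $\kappa(u)=d_0+\sum_a\alpha_a(u)d_a$. We call the $\alpha_a$ and $\beta_a$ *edge functions*. Each has mean zero and absolute value at most $M^2$. Each also has second moment at most $2M^2$, because $t_a(1-t_a)\le2M^2w_a^2$ and $w_a\ge M^{-2}$. So any $r\ge2$ edge functions satisfy

$$\int_0^1|\varphi_1\cdots\varphi_r|\le2M^{2(r-1)}. \tag{5}$$

Define a linear map $R(u)$ on $\mathbb R^M$ by $R(u)d_0=\kappa(u)$ and $R(u)d_a=(1+\beta_a(u))d_a$. In the coordinates of our basis,

$$(Rh)_0=h_0,\qquad(Rh)_a=h_a+\alpha_ah_0+\beta_ah_a. \tag{6}$$

The average of $R(u)$ over $u$ is the identity. Yet its image lives on the colours adjacent to $u$, since entrywise

$$\sum_{a=0}^{M-1}|R(u)d_a|\le3\kappa(u). \tag{7}$$

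### 6.2 Fields

Call the elements of $S=\{0,\dots,k\}$ *slots*. For $T\subset S$, let $\mathcal X_T$ be the set of injections $x:T\to[n]$.

Signed measures on the colourings of the pairs in $T$ form the space $(\mathbb R^M)^{\otimes\binom T2}$. It has the basis $d_{\mathbf a}=\bigotimes_ed_{a_e}$. Let $s(\mathbf a)\subset T$ be the union of the pairs $e$ with $a_e\ne0$. We identify an index on $T$ with its extension by zeros to $S$.

A *field* on $T$ is a map $h(x)=\sum_{\mathbf a}h_{\mathbf a}(x)d_{\mathbf a}$ from $\mathcal X_T$ to this space. We use three kinds of operators on fields.

- $\mathrm{Av}_v$ averages over all values of $x_v$ not used by the other slots of $T$. A function $f$ on $\mathcal X_T$ is *harmonic* if $\mathrm{Av}_vf=0$ for all $v\in T$.
- $E_v$ redraws the colours of the pairs containing $v$, independently from $\nu$. It preserves nonnegativity. It fixes $d_{\mathbf a}$ if $v\notin s(\mathbf a)$, and kills it otherwise. We put $P_v=I-E_v$.
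- $R_{vw}$ applies $R(\xi_{x_vx_w})$ to the tensor factor $\{v,w\}$. These operators commute. We put $R_v=\prod_{w\neq v}R_{vw}$, and let $R^T$ be the product over all pairs in $T$.

On $S$, define

$$\kappa_x=\bigotimes_{v<w}\kappa(\xi_{x_vx_w}),\qquad\mathcal D=\prod_{v\in S}(\theta I+\delta E_v),\qquad\Pi_T=\prod_{v\in T}P_v\prod_{v\notin T}E_v .$$

Thus $\mathcal Dd_{\mathbf a}=\theta^{|s(\mathbf a)|}d_{\mathbf a}$, and $\Pi_T$ keeps the indices with $s(\mathbf a)=T$. The following proposition is the core of the argument.

**Proposition 6.1.** *W.h.p. there is a field $Q$ on $S$, equivariant under permutations of the slots, such that:*

1. *$Q_{\mathbf 0}=1$. For $\mathbf a\ne\mathbf0$, the coefficient $Q_{\mathbf a}$ depends only on $x|_{s(\mathbf a)}$ and is harmonic on $\mathcal X_{s(\mathbf a)}$.*
2. *$0\le Q(x)\le2\,\mathcal D\kappa_x$ entrywise, for every $x\in\mathcal X_S$.*

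### 6.3 Diagrams

A *diagram* on $T$ has the slots of $T$ as roots, followed by an ordered list of $r$ *inner vertices*. Each inner vertex *owns* edges to at most $k$ distinct earlier vertices, called its *parents*. The *width* is the largest number of parents of an inner vertex. Each edge carries an edge function.

A *labelling* assigns $x\in\mathcal X_T$ to the roots and $z\in[n]^r$ to the inner vertices. The diagram comes with a bounded deterministic weight $c(x,z)$, which vanishes unless every inner vertex and its parents have pairwise distinct labels. We only consider labellings with nonzero weight. The value of the diagram is

$$f(x)=n^{-r}\sum_zc(x,z)\prod_{\text{edges }e}\varphi_e(\xi_{\text{labels of }e}).$$

An inner vertex is *repeated* if its label is that of an earlier vertex. A diagram has *order $j$* if, in every labelling, at least $j$ inner vertices are repeated or lie on an edge. It is *tied* if every labelling has a repeated vertex. A field has order $j$ if each of its coefficients is a sum of boundedly many diagrams of bounded size and order $j$.

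We need two closure rules. Let $f$ be a diagram of order $j$, let $v\in T$ and $Y\subset T\setminus\{v\}$, and let $\varphi=\prod_{w\in Y}\varphi_w(\xi_{x_vx_w})$ be a product of edge functions.

- (D1) $\mathrm{Av}_v(\varphi f)$ is a diagram of order $j$. It has order $j+1$ if $Y\ne\emptyset$.
- (D2) $n^{-1}\varphi f$ is a tied diagram of order $j+1$.

For both rules, turn the root $v$ into a new first inner vertex with parents $Y$, and add a fresh root $v$. For (D1), the weight requires the new inner label to avoid the labels of $T\setminus\{v\}$. For (D2), it forces that label to equal $x_v$. Vertices that were repeated or on an edge remain so.

**Lemma 6.2.** *Let $f$ be a diagram of bounded size, and let $q$ be a fixed even integer. If $f$ has order $j$, then $\mathbb Ef(x)^q=O(\eta^{qj/(k+2)})$. If $f$ is tied and has width at most $d\le k$, then $\mathbb Ef(x)^q=O((M^{2d}/n)^q)$.*

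*Proof.* Let $f$ have width at most $d\le k$. Expand $f(x)^q$ as a sum over $q$ labellings. List the roots first, and then the inner vertices of the $q$ copies in turn. Call an inner vertex *old* if its label occurs earlier in this list, and *new* otherwise. There are $O(n^{rq-t})$ terms with exactly $t$ old vertices.

Order the edges by their owners. The parents of a vertex have distinct labels, so an edge owned by a new vertex is the first edge to use its pair of labels. Hence every edge that reuses a pair is owned by an old vertex, and there are at most $dt$ such edges.

A term has expectation zero unless each pair that it uses is used at least twice. In that case (5) bounds its expectation by $O(M^{2dt})$. The terms with $t$ old vertices therefore contribute $O((M^{2d}/n)^t)$ in total.

If $f$ is tied, then $t\ge q$. This proves the second claim.

For the first claim, take a term with nonzero expectation and a new vertex that lies on an edge. The pair of labels of that edge is used by some edge owned by an old vertex. So the label of our vertex is the label of an old vertex or of one of its parents. New vertices have distinct labels, so at most $(k+1)t$ of them lie on edges. Every repeated vertex is old, and we conclude that $qj\le(k+2)t$. ∎

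### 6.4 The Correction Scheme

For fields on $T$, define

$$K_v=P_v\,\mathrm{Av}_v\,R_v .$$

The factors $R_{uw}$ with $v\notin\{u,w\}$ commute with $P_v$ and $\mathrm{Av}_v$. Hence

$$P_v\mathrm{Av}_vR^Th=\Big(\prod_{\{u,w\}\not\ni v}R_{uw}\Big)K_vh . \tag{8}$$

Thus $K_vh$ measures the failure of $R^Th$ to be harmonic in slot $v$.

Start from the constant field $h=d_{\mathbf0}$. A *sweep* replaces $h$ by $h-K_vh$ for each $v\in T$, in increasing order. Let $h^T$ be the result of $J$ sweeps.

**Lemma 6.3.** *For every constant $C_0$ there is a constant $J$ such that w.h.p. the following hold, uniformly in $T$, $v$, $\mathbf a$ and $x$.*

1. *$h^T_{\mathbf0}=1$, and $h^T_{\mathbf a}=o(1)$ for $\mathbf a\ne\mathbf0$.*
2. *$|(K_vh^T)_{\mathbf a}|\le n^{-C_0}$.*
3. *If $s(\mathbf a)\subset T$, then $h^T_{\mathbf a}(x|_T)-h^S_{\mathbf a}(x)=o(\delta^{\,k+1-|s(\mathbf a)|})$.*

*Proof.* By (6) and (D1), the operator $K_v$ preserves order, and $\mathrm{Av}_v(R_v-I)$ raises it by one. Since $P_vd_{\mathbf0}=0$, each $K_vd_{\mathbf0}$ has order 1.

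[Each sweep raises the order]: Suppose $K_vh$ has order $j$ for all $v\in T$. Write $\equiv$ for equality up to a field of order $j+1$. Fix $w\in T$ and put $g=K_wh$. This field does not depend on $x_w$, and $P_wg=g$. Hence

$$K_w(h-g)=-P_w\mathrm{Av}_w(R_w-I)g\equiv0. \tag{9}$$

Now let $v\ne w$. Write $R_v=R_{vw}R'$, and put $G=R'g$. By (D1), $\mathrm{Av}_v(R_{vw}-I)G\equiv0$. Therefore $K_vg\equiv P_v\mathrm{Av}_vG$.

Let $\mathrm{Av}_{vw}$ average over $x_v$ and $x_w$ jointly, and let $\tilde G$ be $G$ with these two arguments exchanged. Since $G$ does not depend on $x_w$,

$$\mathrm{Av}_{vw}G-\mathrm{Av}_vG=\frac{\tilde G-\mathrm{Av}_vG}{n-|T|+2}\equiv0,$$

where the last step uses (D2). The operator $R'$ commutes with $P_w$ and $\mathrm{Av}_w$. We conclude that

$$K_vK_wh\equiv P_v\mathrm{Av}_{vw}G=P_vP_w\mathrm{Av}_{vw}R'R_wh .$$

The product $R'R_w$ runs over all pairs that meet $\{v,w\}$, so the right side is symmetric in $v$ and $w$. Thus $K_vK_wh\equiv K_wK_vh$, and

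$$K_v(h-g)\equiv(I-K_w)K_vh. \tag{10}$$

By (9), the step at $w$ raises the order of $K_wh$ to $j+1$. By (10), it keeps every $K_vh$ at order $j$, and at order $j+1$ once that has been reached. So each sweep raises all the orders by one. It follows that $K_vh^T$ has order $J+1$, and that $h^T-d_{\mathbf0}$ has order 1. No step changes the coefficient of $d_{\mathbf 0}$.

[Dependence on $T$]: Let $\mathbf a\neq\mathbf 0$. The coefficient $(K_vh)_{\mathbf a}$ vanishes unless $v\in s(\mathbf a)$. In that case (6) writes it as a sum of terms $\mathrm{Av}_v(\varphi h_{\mathbf b})$, with $Y\subset s(\mathbf a)\setminus\{v\}$ and $s(\mathbf b)\subset s(\mathbf a)$.

Unrolling the iteration expresses $h^T_{\mathbf a}$ as a sum of diagrams of width at most $|s(\mathbf a)|-1$. Their edges and edge functions are the same for every $T\supset s(\mathbf a)$. Only the weights differ.

View all these diagrams as rooted at $S$. On labellings with no repeated vertex, the weights for $T$ and for $S$ differ by $O(1/n)$. Applying (D2) with $Y=\emptyset$ to that part shows that $h^T_{\mathbf a}-h^S_{\mathbf a}$ is a sum of tied diagrams of width at most $|s(\mathbf a)|-1$.

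[Conclusion]: There are polynomially many choices of $(T,v,\mathbf a,x)$. Apply Lemma 6.2 with large $q$, followed by Markov's inequality and a union bound. For any fixed $\varepsilon'>0$, w.h.p. the three quantities in the lemma are bounded by $n^{\varepsilon'}$ times

$$\eta^{1/(k+2)},\qquad\eta^{(J+1)/(k+2)},\qquad M^{2(|s(\mathbf a)|-1)}/n=\eta\,\delta^{\,k+1-|s(\mathbf a)|},$$

respectively. Choose $\varepsilon'$ small and $J$ large. ∎

*Proof of Proposition 6.1.* For each index $\mathbf a$, take $T=s(\mathbf a)$ and set $f_{\mathbf a}=(R^Th^T)_{\mathbf a}$. This is a function on $\mathcal X_T$, and $f_{\mathbf0}=1$.

[Nonnegativity]: By (6), $f_{\mathbf a}=(R^Sh^T)_{\mathbf a}$. Also, $(R^Sh)_{\mathbf a}$ involves only the coefficients $h_{\mathbf b}$ with $s(\mathbf b)\subset s(\mathbf a)$. Hence

$$\sum_{\mathbf a}\theta^{|s(\mathbf a)|}f_{\mathbf a}d_{\mathbf a}=\mathcal DR^Sh^S+\sum_{T\subset S}\theta^{|T|}\sum_{s(\mathbf b)\subset T}(h^T_{\mathbf b}-h^S_{\mathbf b})\,\Pi_TR^Sd_{\mathbf b}. \tag{11}$$

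We have $R^Sd_{\mathbf0}=\kappa_x$, and (7) gives $\sum_{\mathbf b}|R^Sd_{\mathbf b}|=O(\kappa_x)$ entrywise. By part 1 of Lemma 6.3, the first term on the right of (11) is $(1+o(1))\mathcal D\kappa_x$ entrywise.

For $v\in s(\mathbf b)$, the operator $P_v$ fixes $R^Sd_{\mathbf b}$. Therefore

$$|\Pi_TR^Sd_{\mathbf b}|\le\prod_{v\notin s(\mathbf b)}(I+E_v)\,|R^Sd_{\mathbf b}|\le O\big(\delta^{-(k+1-|s(\mathbf b)|)}\big)\,\mathcal D|R^Sd_{\mathbf b}| .$$

By part 3 of Lemma 6.3, the double sum in (11) is $o(\mathcal D\kappa_x)$. So the left side of (11) is $(1+o(1))\mathcal D\kappa_x$ entrywise.

[Harmonicity]: By (6), (8) and part 2 of Lemma 6.3, we have $|\mathrm{Av}_vf_{\mathbf a}|\le(3M^2)^{k^2}n^{-C_0}$ for $v\in T=s(\mathbf a)$.

Consider the matrix $(n-|T|+1)\sum_{v\in T}\mathrm{Av}_v$, acting on functions on $\mathcal X_T$. It is positive semidefinite, has integer entries and has norm $O(n)$. Its kernel is the space of harmonic functions.

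This matrix commutes with the action of the symmetric group on $[n]$. That action has boundedly many orbits on $\mathcal X_T\times\mathcal X_T$, so the matrix lies in an algebra of bounded dimension and has boundedly many distinct eigenvalues. Its minimal polynomial has integer coefficients, so the product of its distinct nonzero eigenvalues is at least one. Each nonzero eigenvalue is therefore at least $n^{-O_k(1)}$.

It follows that the orthogonal projection $\tilde f_{\mathbf a}$ of $f_{\mathbf a}$ onto the harmonic functions satisfies $|\tilde f_{\mathbf a}-f_{\mathbf a}|\le n^{O_k(1)-C_0}$. Put $\tilde f_{\mathbf 0}=1$ and

$$Q=\sum_{\mathbf a}\theta^{|s(\mathbf a)|}\tilde f_{\mathbf a}d_{\mathbf a}.$$

There are $n^{O_k(1)}$ indices, and entrywise $|d_{\mathbf a}|\le d_{\mathbf0}$ and $\mathcal D\kappa_x\ge\delta^{k+1}d_{\mathbf0}$. So for large $C_0$ we still have $Q(x)=(1+o(1))\mathcal D\kappa_x$. Both properties now hold, and they are preserved when $Q$ is averaged over the permutations of the slots. ∎

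### 6.5 From Fields to Feasible Solutions

Let $Q^A$ and $Q^B$ be the fields that Proposition 6.1 gives for $A$ and $B$. Let $Q^A_{ij}\in\mathbb R^M$ be the law of the colour of the pair $\{0,1\}$ under $Q^A(x)$, when $x_0=i$ and $x_1=j$. By the proposition, this law depends only on the unordered pair $\{i,j\}$, and

$$\frac1N\sum_{i<j}Q^A_{ij}=\nu,\qquad Q^A_{ij}\le2\kappa(\xi_{ij})+4\delta\nu. \tag{12}$$

The same holds for $B$. Put $\omega=n^{-1/2}\log n$.

**Lemma 6.4.** *For large $n$, there is a feasible point of (3) with*

$$y(\{(i,l),(j,m)\})=\frac1{n(n-1)}\Big(1-\lambda+\lambda\sum_{\chi\in[M]}\frac{Q^A_{ij}(\chi)\,Q^B_{lm}(\chi)}{\nu(\chi)}\Big),$$

*where $\lambda=1$ if $k=1$, and $\lambda=1-(2+o(1))\omega$ if $k\ge2$.*

*Proof.* [Gluing the two fields]: On signed measures, use the inner product $\langle f,g\rangle=\sum f(\chi)g(\chi)/d_{\mathbf0}(\chi)$, where the sum is over colourings. Then $d_{\mathbf a}$ and $d_{\mathbf b}$ are orthogonal unless $s(\mathbf a)=s(\mathbf b)$.

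Given a partial matching $W$ with $|W|\le k+1$, list its arcs as $(x_v,x'_v)$ for $v\in T$. Extend $x$ and $x'$ to elements of $\mathcal X_S$, and define

$$H(W)=\langle\Pi_TQ^A(x),\,\Pi_TQ^B(x')\rangle .$$

This does not depend on the choices made. Set $H=0$ on larger matchings. Then $H(\emptyset)=1$, and $H$ vanishes on single arcs.

By harmonicity, $H$ sums to zero when the row of one arc runs over all rows not used by the other arcs. The same holds for columns. Moreover,

$$L(W):=\sum_{U\subset W}H(U)=\Big\langle\prod_{v\notin T}E_v\,Q^A(x),\ \prod_{v\notin T}E_v\,Q^B(x')\Big\rangle\ge0\qquad(|W|\le k+1).$$

For $|W|=2$, the number $L(W)$ is the sum over $\chi$ in the statement.

Write $(n)_j=n(n-1)\cdots(n-j+1)$. If $k=1$, then $y(V)=L(V)/(n)_{|V|}$ is feasible, and we are done. If $k\ge2$, let $\vartheta=1-\omega$, let $\pi$ be a uniformly random permutation, and define

$$y(V)=\mathbb E_\pi\Big[\mathbf 1\{V\subset\pi\}\sum_{U\subset\pi}\vartheta^{|U|}H(U)\Big].$$

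The row and column constraints of (3) hold because they hold for every $\pi$. It remains to compute $y$ and check that it is nonnegative.

[A formula for $y$]: Fix $V$ and put $n'=n-|V|$. Then

$$(n)_{|V|}\,y(V)=\sum_{U_0\subset V}\sum_{U_1}\frac{\vartheta^{|U_0|+|U_1|}}{(n')_{|U_1|}}\,H(U_0\cup U_1),$$

where $U_1$ runs over the matchings whose rows and columns lie outside $V$.

Fix $|U_1|$ and order the arcs of $U_1$. By harmonicity, summing the row of one arc over the available rows outside $V$ gives minus its sum over the available rows of $V\setminus U_0$. Apply this to every row and every column of $U_1$. The signs cancel, so $U_1$ may instead run over the matchings between the rows and columns of $V\setminus U_0$. In particular, $y(\emptyset)=1$.

Let $1/\zeta$ be a Gamma variable with shape $n'+1$ and scale one, so that $\mathbb E\zeta^j=1/(n')_j$. Put $z_e=\vartheta(1+\zeta)$ for $e\in V$ and $z_e=\vartheta\zeta$ for other arcs, and write $z^U=\prod_{e\in U}z_e$. By Möbius inversion,

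$$(n)_{|V|}\,y(V)=\mathbb E\sum_Uz^UH(U)=\sum_WL(W)\ \mathbb E\Big[z^W\sum_{U'}(-1)^{|U'|}z^{U'}\Big]. \tag{13}$$

All matchings here use only the rows and columns of $V$, and $U'$ avoids those of $W$.

[Nonnegativity]: Suppose $1/(2n)\le\zeta\le2/n$. Then $b:=1-\vartheta(1+\zeta)$ lies in $[\omega/2,1]$.

Group the matchings $U'$ according to $U''=U'\setminus V$. Let $g(U'')$ be the number of arcs of $V$ that share no row or column with $W\cup U''$. An arc outside $V$ meets at most two arcs of $V$, so $g(U'')\ge g(\emptyset)-2|U''|$. The innermost sum in (13) is therefore

$$\sum_{U''}(-\vartheta\zeta)^{|U''|}\,b^{\,g(U'')}=b^{\,g(\emptyset)}\big(1+O(\zeta/b^2)\big)=b^{\,g(\emptyset)}(1+o(1)).$$

So on this event, the expression in brackets in (13) is at least $n^{-O(1)}$. The complementary event has probability $e^{-\Omega(n)}$, and the expression has bounded second moment. Hence its expectation is positive. Since $L\ge0$, we get $y\ge0$.

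[Pairs]: Let $|V|=2$. Exchanging the two columns of $V$ does not change $H(V)$. So (13) equals $1+\lambda H(V)$, where $\lambda=\vartheta^2\,\mathbb E[(1+\zeta)^2+\zeta^2]=1-(2+o(1))\omega$. Finally, $H(V)=L(V)-1$. ∎

### 6.6 Proof of Theorem 3.3

Let $r_\chi$ be the value of $\Phi^{-1}$ at the midpoint of the cell of colour $\chi$. Define

$$C_A=\frac1N\sum_{i<j}\sum_\chi\big(2\kappa(\xi_{ij})+4\delta\nu\big)(\chi)\,(A_{ij}-r_\chi)^2,$$

and define $C_B$ in the same way. Evaluate (3) at the point of Lemma 6.4. Use $(A_{ij}-B_{lm})^2\le2(A_{ij}-r_\chi)^2+2(B_{lm}-r_\chi)^2$ together with (12). Since the average of $(A_{ij}-B_{lm})^2$ is $O(1)$ w.h.p., we obtain

$$\mathrm{val}_k/N\le O(1-\lambda)+2C_A+2C_B .$$

The first term vanishes for $k=1$. For $k\ge2$ it is $O(\omega)=o(M^{-2})$.

It remains to bound $\mathbb EC_A$. Since $r_\chi^2=O(\log M)$, the terms involving $\delta\nu$ contribute $O(M^{-2}\log M)$.

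If $\kappa(u)$ gives positive weight to $\chi$, then $u$ lies in the cell of $\chi$ or in an adjacent cell. For $3\le\chi\le M/2$, these three cells have total length $O(\chi/M^2)$. On them,

$$(\Phi^{-1})'(u)=O\big(1/\min\{u,1-u\}\big)=O(M^2/\chi^2).$$

So $|\Phi^{-1}(u)-r_\chi|=O(1/\chi)$, and colour $\chi$ contributes $O(1/(\chi M^2))$. The colours $\chi\le2$ contribute $O(M^{-2}\log M)$, because $\Phi^{-1}(u)^2\le2\log(1/u)$ for $u\le1/2$. The colours above $M/2$ are symmetric.

Therefore $\mathbb EC_A=\mathbb EC_B=O(M^{-2}\log M)$. By Markov's inequality, w.h.p.

$$\mathrm{val}_k\le NM^{-2}\log^3n\le n^{-1/k+\varepsilon}N. \qquad ∎$$
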